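\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm,booktabs,natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\bm{1}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bD}{\bm{D}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\mob}{\operatorname{mob}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\sc How Much Network Confounding Do Graph Neural Networks Miss?}
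\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) have been proposed as first-stage estimators for causal inference when units select into treatment under peer effects. A GNN makes the same prediction for units that the Weisfeiler--Leman test cannot tell apart. We ask whether the propensity scores generated by peer effects obey this restriction. In the standard binary game of complete information with moderate complementarities, they violate it at every order of the Weisfeiler--Leman hierarchy, and we find the exact size of the violation. On networks with minimum degree $d$, the worst-case approximation error of order-$k$ GNNs is of order $d^{-\ell_k}$, where $\ell_k$ is the least number of independent cycles in a graph of treewidth above $k$. The first three exponents are $1$, $3$ and $5$. The rate condition for doubly robust inference is therefore compatible with ordinary GNNs on all such networks if and only if $d\gg n^{1/4}$. The thresholds for the next two orders are $n^{1/12}$ and $n^{1/20}$. The proofs rest on an expansion of equilibrium choice probabilities to all orders in $1/d$ that holds uniformly over networks.
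\end{abstract}

\section{Introduction}

Adjusting for confounding means comparing treated and untreated units that look alike. \cite{LL} argue that, when there are peer effects in selection, units should count as alike only if they hold the same position in the network. They propose a doubly robust estimator whose nuisance functions are fitted by graph neural networks (GNNs). A GNN, however, has its own notion of likeness. Whatever its depth and width, it pools units that receive the same color from the Weisfeiler--Leman (WL) test. Leung and Loupos point this out in their \S SA.1.2 and treat it as a shape restriction on the nuisance functions. They do not examine whether their behavioral models satisfy it.

To see what is at stake, take two villages in which all households have the same covariates and the same number of friends. Friendships form triangles in the first village and not in the second. An ordinary GNN regards all these households as identical. If triangles affect the spread of both the treatment and the outcome, then the village is a confounder for which the GNN cannot adjust. A higher-order GNN would see the triangles but would overlook some more intricate structure. This paper asks how much confounding is left at each order.

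\subsection{Contributions}

We answer the question for the leading selection model of \cite{LL}, a binary game of complete information in which the payoff depends on the share of treated neighbors. We assume strategic complementarities, best-response dynamics, and the bound on peer effects that is customary under incomplete information. The network is arbitrary except that all degrees are at least $d$.

Let $\ell_k$ be the least number of independent cycles in a graph of treewidth greater than $k$. Our main result is that order-$k$ GNNs approximate the propensity score and outcome regressions with error $O(d^{-\ell_k})$, and that this order is exact. The lower bound holds in the logit and probit models for every admissible peer effect and all but countably many intercepts. The resulting bias in the treatment effect is of order $d^{-2\ell_k}$ in the worst case. Table \ref{tab} lists the first three cases, where $k=1$ is the usual message-passing architecture. With bounded degrees, no finite order guarantees consistency.

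\begin{table}[ht]
\centering
\caption{Exact worst-case orders}\label{tab}
\begin{tabular}{ccccc}
\toprule
Order $k$ & $\ell_k$ & Nuisance error & Bias & Bias is $o(n^{-1/2})$ iff \\
\midrule
1 & 1 & $d^{-1}$ & $d^{-2}$ & $d\gg n^{1/4}$ \\
2 & 3 & $d^{-3}$ & $d^{-6}$ & $d\gg n^{1/12}$ \\
3 & 5 & $d^{-5}$ & $d^{-10}$ & $d\gg n^{1/20}$ \\
\bottomrule
\end{tabular}
\end{table}

Our second contribution is the tool behind these results. We expand the complete-information choice probabilities around their incomplete-information counterparts, to any order in $1/d$, with a remainder that is uniform over networks. The terms are weighted counts of small graphs, and each independent cycle in such a graph costs a factor of $1/d$. No condition is placed on the maximum degree, clustering, or neighborhood growth.

\subsection{Related Literature}

\cite{LL} impose convergence rates for GNNs as a high-level condition, and later work carries GNN first stages to other designs \citep{WX,ZFW}. \cite{WGO} derive rates when the target is assumed to have message-passing form. We study the approximation error that such an assumption sets to zero.

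The limits of GNNs are well understood in qualitative terms. Message passing is bounded by the WL test \citep{Morris,XuGNN} and cannot count triangles \citep{Chen}, a point that \cite{DK} note for spillover weights built from triangle counts. Higher orders are characterized by homomorphism counts \citep{Dvorak,DGR,Zhang}. Our lower bound uses the graphs of \cite{CFI}, in the form analyzed by \cite{Roberson} and \cite{Neuen}. These results say which counts an architecture misses. We determine how much the missed counts matter for an equilibrium. We know of no earlier approximation rate, upper or lower, for choice probabilities along the WL hierarchy.

Our game is a threshold model, and clustering has long been known to affect such models \citep{CM}. For Markov processes on general networks over a finite horizon, \cite{KR} bound the mean-field error by the order of the reciprocal degree. \cite{AG} obtain a first correction term when all $n$ units interact at strength $1/n$. Our expansion concerns the terminal state, holds on any network, and continues to all orders. Sorting corrections by their number of loops is a standard idea in statistical physics \citep[e.g.][]{Altieri}. The change of measure in Lemma \ref{lcm} is a network version of the Wald-type identities used for epidemics by \cite{Ball} and \cite{PL}, and we combine it with the argument of \cite{Azuma} for multiplicative systems.

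Section \ref{ssetup} presents the model and \S\ref{sgnn} the function classes. Section \ref{sexp} gives the expansion, and \S\ref{serr} the approximation bounds and their consequences for inference. Section \ref{sconc} concludes. Proofs are in the appendix.

Throughout, $\bA$ is the adjacency matrix of a simple undirected graph on $n$ units, possibly disconnected, with all degrees at least $d\geq1$. Its row normalization is $\bW$, so $W_{ij}\leq1/d$. We call $(\bX,\bA)$ a \emph{network}, where $\bX$ stacks the covariates, and all probabilities are conditional on it. Constants $c,C>0$ may change from line to line. They may depend on the model parameters and on the orders $k,\ell,m$ under discussion, but never on $n$, $d$, or the network. The same holds for $O(\cdot)$ terms.

\section{Setup}\label{ssetup}

Treatments solve the game in Example 2 of \cite{LL},
\begin{equation}
D_i=\ind\{a_i+\beta(\bW\bD)_i+\nu_i>0\},\qquad a_i=\alpha+(\bW\bX)_i'\gamma+X_i'\delta. \label{game}
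\end{equation}

\begin{assump}[Selection]\label{asel}
(a) Covariates lie in a fixed bounded set containing the origin. (b) The variables $-\nu_i$ are i.i.d.\ and independent of $(\bX,\bA)$. Their distribution function $F$ is infinitely differentiable with $F'>0$. (c) $\beta>0$ and $\rho\equiv\beta\sup F'<1$. (d) $\bD$ is the smallest solution of \eqref{game}.
\end{assump}

Part (c) reads $\beta<4$ for the logit and $\beta<\sqrt{2\pi}$ for the probit. It does not rule out multiple equilibria. Part (d) selects the one reached by best responses starting from no adoption, which is the mechanism in the simulations of \cite{LL}. The model satisfies their approximate neighborhood interference (ANI) condition on selection for every network.

\begin{proposition}\label{pani}
Under Assumption \ref{asel}, for $s\geq1$, the probability that $D_i$ changes when the game is restricted to the units within distance $s$ of $i$ is at most $2\rho^s/(1-\rho)$.
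\end{proposition}
\begin{proof}See \S\ref{sproofs}.\end{proof}

Outcomes follow either of two models.

\begin{example}[Linear-in-Means]\label{elim}
Let $\bm Y=\lambda\bW\bm Y+\theta_1\bD+\theta_2\bW\bD+\bm b+\bm\varepsilon$. Here $\abs\lambda<1$, $b_i$ is a fixed affine function of $(X_i,(\bW\bX)_i)$, and $\bm\varepsilon$ has mean zero and is independent of $(\bm\nu,\bX,\bA)$. With $\kappa=\theta_2+\lambda\theta_1$,
\begin{equation}
\bm Y=\theta_1\bD+\kappa\sum_{s\geq1}\lambda^{s-1}\bW^s\bD+(\bm I-\lambda\bW)^{-1}(\bm b+\bm\varepsilon). \label{rf}
\end{equation}
Treatments have spillover effects exactly when $\kappa\neq0$.
\end{example}

\begin{example}[Placebo]\label{eplac}
Let $\bm Y$ be the smallest solution of \eqref{game} with $\bm\nu$ replaced by an independent copy. The treatment and the outcome spread over the same network, and neither affects the other.
\end{example}

Both examples are unconfounded given $(\bX,\bA)$. We take the exposure mapping to be own treatment. The nuisance functions and estimand are
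\[
p_i=\prob(D_i=1),\qquad \mu_t(i)=\E[Y_i\mid D_i=t],\qquad \tau=\frac1n\sum_{i=1}^n\big(\mu_1(i)-\mu_0(i)\big).
\]
Write $F_i(x)=F(a_i+\beta x)$. For $x\in[0,1]$ we have $F_i(x)\in[c,1-c]$, so $p_i\in[c,1-c]$ and overlap holds.

\section{Graph Neural Networks}\label{sgnn}

A \emph{pattern} is a connected simple graph $H$ with a root and with a covariate value attached to each vertex. Let $\hom(H,i)$ count the maps from its vertices to units that send the root to $i$, send edges to links, and preserve covariate values.

\begin{definition}
Units $i,j$ are \emph{$k$-equivalent} if $\hom(H,i)=\hom(H,j)$ for all patterns of treewidth at most $k$. Let $\F_k\subseteq\R^n$ be the space of vectors that are constant on $k$-equivalence classes.
\end{definition}

Two units of a network are $k$-equivalent exactly when the $k$-dimensional WL test, run to convergence, gives the tuples $(i,\dots,i)$ and $(j,\dots,j)$ the same color (\citealp{Dvorak,DGR}; see \citealp{Zhang}, for node-level formulations). The fitted values of any message-passing GNN with inputs $(\bX,\bA)$ therefore lie in $\F_1$. This includes the GIN and PNA architectures of \cite{LL}. The fitted values of the order-$k$ folklore architectures of \cite{Maron} and \cite{AL} lie in $\F_k$. This holds for every depth, width and training method, and large enough architectures approximate any element of $\F_k$. We call any estimator with values in $\F_k$ an \emph{order-$k$ GNN}. The smallest error that it can make for a target $g\in\R^n$ is
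\[
e_k(g)=\min_{h\in\F_k}\Big(\frac1n\sum_{i=1}^n(g_i-h_i)^2\Big)^{1/2}.
\]

Suppose for comparison that shocks were private information, as in \cite{Xu}. The propensity score would then be the solution $\bm\pi$ of
\begin{equation}
\pi_i=F_i\big((\bW\bm\pi)_i\big), \label{mf}
\end{equation}
which is unique because the right side is a $\rho$-contraction. Each iteration of \eqref{mf} is a message-passing layer, so $\bm\pi\in\F_1$. Any error in approximating $p$ is thus due to units reacting to one another's realized choices.

The \emph{cycle rank} of a connected multigraph is $\cyc(H)=\abs{E(H)}-\abs{V(H)}+1$. Define
\[
\ell_k=\min\{\cyc(H)\colon H\text{ is a connected simple graph of treewidth}>k\}.
\]
The triangle gives $\ell_1=1$. Taking minors cannot raise the cycle rank, and $K_4$ is the only excluded minor for treewidth two, so $\ell_2=3$. The excluded minors for treewidth three are $K_5$, the octahedron, the pentagonal prism and the Wagner graph \citep{APC}. Their cycle ranks are $6,7,6,5$, so $\ell_3=5$. In general $\ell_k$ grows linearly. Treewidth is at most the cycle rank plus one, and cubic expanders have treewidth proportional to their size \citep{GM}.

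\section{Cycle Expansion}\label{sexp}

Let $f_m(i)=F_i^{(m)}((\bW\bm\pi)_i)/m!$. Then $f_0=\pi$ and $0<f_1\leq\rho$, and each $f_m$ is bounded.

\begin{definition}
A \emph{diagram} $H$ is a finite directed multigraph, with loops allowed, together with a root $o$ from which every vertex can be reached and a weight $c_v\in\R^n$ for each vertex $v$. For a map $\phi$ from vertices to units, let $w(\phi)=\prod_{(v,v')\in E(H)}W_{\phi(v)\phi(v')}$. The \emph{count} of $H$ at $i$ is
\[
t_H(i)=\sum_{\phi\colon\phi(o)=i}w(\phi)\prod_vc_v(\phi(v)).
\]
\end{definition}

Choose a spanning tree directed away from the root, bound the factor of every other edge by $1/d$, and sum over the tree from its leaves. This gives
\begin{equation}
\sum_{\phi\colon\phi(o)=i}w(\phi)\leq d^{-\cyc(H)}. \label{mass}
\end{equation}

\begin{theorem}\label{texp}
For each $\ell\geq1$ there is a countable list of diagrams $H$ with $1\leq\cyc(H)<\ell$, and of integers $m_H$, such that under Assumption \ref{asel}, on every network,
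\begin{equation}
\max_i\Big|p_i-\pi_i-\sum_Hm_Ht_H(i)\Big|\leq Cd^{-\ell}. \label{exp}
\end{equation}
Each weight is a product of factors from $\{1-\pi,f_0,\dots,f_{2\ell-1}\}$, and $\sum_H\abs{m_H}\prod_v\norm{c_v}_\infty\leq C$. The graphs, the integers and the choice of factors depend only on $\ell$.
\end{theorem}
\begin{proof}See \S\ref{sproofs}.\end{proof}

The obstacle to such an expansion is that $\bD$ is a discontinuous function of the shocks, and every adoption feeds back on its own causes. The proof removes the feedback by holding units at $D_j=0$ one at a time, which amounts to an explicit change of measure.

For $\ell=1$ the list is empty, so $p=\bm\pi+O(1/d)$. Iterating \eqref{mf} attains this accuracy with $O(1+\log d)$ layers. For $\ell=2$ the series can be summed.

\begin{proposition}\label{pone}
Let $\bm\Phi=\operatorname{diag}(f_1)$ and $\bm K=\bW(\bm I-\bm\Phi\bW)^{-1}$. Under Assumption \ref{asel}, uniformly over units,
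\[
p=\bm\pi+(\bm I-\bm\Phi\bW)^{-1}\bm q+O(d^{-2}),\qquad q_j=f_2(j)\sum_hK_{jh}^2\pi_h(1-\pi_h)-f_1(j)\pi_jK_{jj}.
\]
\end{proposition}
\begin{proof}See \S\ref{sproofs}.\end{proof}

This identifies the leading terms that an ordinary GNN can miss. The first part of $q_j$ is the curvature of $j$'s response times the variance of its peers' adoption rate. The variance is larger when $j$'s neighbors share sources of influence. The second part removes an echo. Equation \eqref{mf} lets $j$'s adoption travel around the network and encourage $j$ itself, which cannot happen in the smallest equilibrium.

\section{Approximation Error}\label{serr}

\subsection{Exact Order}

The lower bounds use one more condition.

\begin{assump}[Logit or Probit]\label{alow}
$F$ is the standard logistic or standard normal distribution function. In Example \ref{elim}, $\kappa\neq0$.
\end{assump}

\begin{theorem}\label{tmain}
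Suppose Assumption \ref{asel} holds and outcomes follow Example \ref{elim} or \ref{eplac}. Fix $k\geq1$.
\begin{enumerate}
\item[(a)] On every network, each $g\in\{p,\mu_0,\mu_1\}$ satisfies $\max_i\abs{g_i-h_i}\leq Cd^{-\ell_k}$ for some $h\in\F_k$.
\item[(b)] Suppose Assumption \ref{alow} also holds. There is a set of intercepts without accumulation points, depending only on $(k,\beta,F)$, such that the following holds for every other $\alpha$. For all $d\geq1$ and $n\geq Cd$, some network with $n$ units and degrees at least $d$ has
\[
e_k(p)\geq cd^{-\ell_k}\quad\text{and}\quad\max_{t\in\{0,1\}}e_k(\mu_t)\geq cd^{-\ell_k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See \S\ref{sproofs}.\end{proof}

Part (a) holds because every diagram with fewer than $\ell_k$ cycles has treewidth at most $k$. For part (b), we build the network from many villages of two kinds that order-$k$ GNNs confuse. Infinitely many diagrams with $\ell_k$ cycles contribute to the gap between the two kinds, with both signs, and the main step is to show that they do not cancel.

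\begin{remark}[Scope of the Lower Bound]
Part (b) is a worst-case statement. If the WL test gives every unit its own color, as it does when covariates are all distinct, then $\F_1=\R^n$ and $e_k=0$. Theorem \ref{texp} remains informative there, since it supplies one formula for all networks. The networks in part (b) have $\bX=0$. If $d$ is fixed and covariates are instead i.i.d.\ with an atom at the origin, a positive fraction of the village pairs have all covariates zero, so $e_k(p)$ still stays bounded away from zero with probability tending to one.
\end{remark}

\begin{remark}[Other Equilibria]
Replacing $\bD$ with $\ind-\bD$ turns the largest equilibrium into the smallest equilibrium of a game of the same form. Every equilibrium lies between the two, so $p=\bm\pi+O(1/d)$ under \emph{any} selection mechanism. The gain from higher orders does require a restriction on selection. By Proposition \ref{pone}, the two extreme propensity scores differ by $(\bm I-\bm\Phi\bW)^{-1}(f_1(j)K_{jj})_j+O(d^{-2})$. On a $d$-regular network with constant covariates, this is at least $f_1^2/d-O(d^{-2})$. Selecting the smallest equilibrium in one kind of village and the largest in the other thus leaves an error of order $1/d$ for each $k\geq2$.
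\end{remark}

\subsection{Implications for Inference}

Assumption 5(a) of \cite{LL} requires, for each $t$, that the mean squared errors of $\hat p$ and $\hat\mu_t$ be $o_p(1)$ and that their product be $o_p(n^{-1})$. We call this the \emph{rate condition}.

Suppose the logistic and squared losses are minimized over all of $\F_k$. The fitted values are then sample means within $k$-equivalence classes. The doubly robust estimator reduces to the difference in means stratified by class, which we denote by $\hat\tau_k$, setting empty means to zero. With $p_{1i}=p_i$ and $p_{0i}=1-p_i$, its population counterpart is
\[
\tau_k=\sum_{\text{classes }Q}\frac{\abs Q}{n}\left(\frac{\sum_{i\in Q}p_{1i}\mu_1(i)}{\sum_{i\in Q}p_{1i}}-\frac{\sum_{i\in Q}p_{0i}\mu_0(i)}{\sum_{i\in Q}p_{0i}}\right).
\]

\begin{theorem}\label{tinf}
Let $d=d_n$.
\begin{enumerate}
\item[(a)] Under the conditions of Theorem \ref{tmain}(a), $\abs{\tau_k-\tau}\leq Cd^{-2\ell_k}$ on every network. If $d/n^{1/(4\ell_k)}\to\infty$, then along every sequence of networks, $\F_k$ contains vectors that satisfy the rate condition.
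\item[(b)] Under the conditions of Theorem \ref{tmain}(b), if $d/n^{1/(4\ell_k)}\not\to\infty$, then along some sequence of networks the rate condition fails for every order-$k$ GNN.
\item[(c)] Under the conditions of Theorem \ref{tmain}(b), let outcomes follow Example \ref{eplac}, so that $\tau=0$. The networks of that theorem have $\tau_k\geq cd^{-2\ell_k}$ and $\hat\tau_k=\tau_k+O_p(n^{-1/2}+d/n)$. Hence $\sqrt n(\hat\tau_k-\tau)\to\infty$ in probability if $d=o(n^{1/(4\ell_k)})$, and $\hat\tau_k$ is inconsistent if $d$ is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}See \S\ref{sproofs}.\end{proof}

For bounded $d$, the data in part (c) consist of independent villages of bounded size. Unconfoundedness, overlap, ANI and permutation invariance all hold. The spurious effect is due to the WL restriction alone.

\section{Conclusion}\label{sconc}

Whether a GNN can represent the propensity score of a network game depends on what the players know. Under incomplete information with moderate peer effects, message passing is exact. Under complete information, choices depend on the cycles of the network, each cycle is discounted by the degree, and an order-$k$ GNN captures all structures with fewer than $\ell_k$ of them. The move from first to second order is especially valuable, since it reduces the worst-case bias from $d^{-2}$ to $d^{-6}$.

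Our upper bounds concern approximation. The sampling and optimization errors of a trained GNN have to be controlled separately. We also leave open the cases of strategic substitutes and of peer effects with $\rho\geq1$.

\bigskip
\begin{center}{\Large\bf Supplementary Appendix}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{SA.\arabic{section}}
\numberwithin{equation}{section}

\section{Supporting Lemmas}

Assumption \ref{asel} is in force throughout. Define the following functions of $\bD$:
\[
x_j=(\bW\bD)_j,\qquad u_j=x_j-(\bW\bm\pi)_j,\qquad Z_j=\frac{1-D_j}{1-F_j(x_j)},\qquad\xi_j=1-Z_j.
\]
Then $\abs{u_j}\leq1$, $Z_j\geq0$, and $Z_j,\abs{\xi_j}\leq C_0$ for a constant $C_0\geq1$. Checking the cases $D_j=0$ and $D_j=1$ gives
\begin{align}
D_j-\pi_j&=(1-\pi_j)\xi_j+(F_j(x_j)-\pi_j)Z_j, \label{id1}\\
Z_j(D_j-\pi_j)&=-\pi_jZ_j, \label{id2}\\
\xi_j(D_j-\pi_j)&=(1-\pi_j)\xi_j+F_j(x_j)Z_j. \label{id3}
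\end{align}
For a set $S$ of units, let $\bD^S$ be the smallest equilibrium when the units in $S$ are held at zero, with $\bW$ and $(a_i)$ unchanged. Write $\E^S[g]=\E[g(\bD^S)]$ and $\norm g_{S,m}=(\E^S\abs g^m)^{1/m}$.

\begin{lemma}[Change of Measure]\label{lcm}
Let $S,T$ be disjoint. (a) $\E^S[g\prod_{j\in T}Z_j]=\E^{S\cup T}[g]$ for every function $g$ of $\bD$. (b) $\E^S[\prod_{j\in T}\xi_j]=0$ if $T\neq\emptyset$. (c) $\norm{\sum_{j\notin S}z_j\xi_j}_{S,m}\leq C(\sum_jz_j^2)^{1/2}$ for all constants $z_j$.
\end{lemma}
\begin{proof}
Let $j\notin S$ and $\tilde\bD=\bD^{S\cup\{j\}}$. By monotonicity $\tilde\bD\leq\bD^S$. If $D_j^S=0$, it follows that $a_j+\beta(\bW\tilde\bD)_j+\nu_j\leq0$. Conversely, if this inequality holds, then $\tilde\bD$ is an equilibrium of the game in which only $S$ is held at zero, so $\bD^S=\tilde\bD$. Since $\tilde\bD$ does not depend on $\nu_j$,
\[
\E^S[(1-D_j)h]=\E^{S\cup\{j\}}[(1-F_j(x_j))h]
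\]
for every $h$. Take $h=g/(1-F_j(x_j))$ and induct on $\abs T$ to obtain (a). Expanding $\prod_{j\in T}(1-Z_j)$ and using (a) with $g=1$ gives (b).

By convexity, $e^{z\xi_j}\leq\cosh(C_0z)+\xi_j\sinh(C_0z)/C_0$. Multiply over $j\notin S$ and use (b) to obtain $\E^S\exp(\sum_jz_j\xi_j)\leq\exp(C_0^2\sum_jz_j^2/2)$ for all $(z_j)$. The sum is therefore sub-Gaussian, which gives (c).
\end{proof}

\begin{lemma}[Concentration]\label{lconc}
For each integer $m\geq1$, all $S$, and all $j$, $\norm{u_j}_{S,m}\leq C(1+\abs S)d^{-1/2}$.
\end{lemma}
\begin{proof}
Let $U(r)\leq1$ be the maximum of $\norm{u_j}_{S,m}$ over all $j$ and $\abs S\leq r$. For such $S$, \eqref{id1} gives
\[
\abs{u_j}\leq\frac rd+\Big|\sum_{h\notin S}W_{jh}(1-\pi_h)\xi_h\Big|+\rho\sum_{h\notin S}W_{jh}\abs{u_h}Z_h.
\]
The middle term has norm at most $Cd^{-1/2}$ by Lemma \ref{lcm}(c). Expand the $m$th power of the last sum over tuples $(h_1,\dots,h_m)$. If the entries are distinct, Lemma \ref{lcm}(a) and H\"older's inequality give $\E^S\prod_a\abs{u_{h_a}}Z_{h_a}\leq U(r+m)^m$. Otherwise the same bound holds with an extra factor $C_0^m$, and such tuples have total weight at most $m^2/d$. Thus
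\[
U(r)\leq C(1+r)d^{-1/2}+\rho(1+C_0^mm^2/d)^{1/m}U(r+m).
\]
For $d$ above a constant, the last coefficient is at most $(1+\rho)/2<1$, and iterating proves the claim. For smaller $d$ it follows from $U(r)\leq1$.
\end{proof}

For a partition $\sigma$ of a finite set, let $\rk(\sigma)$ be the number of elements minus the number of blocks. Let $\mob(\sigma)=\prod_{Q\in\sigma}(-1)^{\abs Q-1}(\abs Q-1)!$. By M\"obius inversion, any map $\phi$ on the set satisfies
\begin{equation}
\ind\{\phi\text{ is injective}\}=\sum_\sigma\mob(\sigma)\ind\{\phi\text{ is constant on each block of }\sigma\}. \label{mobius}
\end{equation}
For a diagram $H$, let $H/\sigma$ merge the vertices in each block, multiply their weights, and keep all edges. Then $\cyc(H/\sigma)=\cyc(H)+\rk(\sigma)$. Let $t_H^{\rm inj}$ be the count restricted to injective maps.

\begin{lemma}[Injective Counts]\label{linj}
If $H$ has $r$ vertices and $s\equiv\ell-\cyc(H)\geq1$, then
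\[
\Big|t_H^{\rm inj}(i)-\sum_{\rk(\sigma)<s}\mob(\sigma)t_{H/\sigma}(i)\Big|\leq Cr^{4\ell}d^{-\ell}\prod_v\norm{c_v}_\infty.
\]
\end{lemma}
\begin{proof}
There are at most $r^{2j}$ partitions of rank $j$, each with $\abs{\mob(\sigma)}\leq j!$. Truncate \eqref{mobius} to ranks below $s$. This is exact if the partition into level sets of $\phi$ has rank below $s$, and it errs by at most $Cr^{2\ell}$ otherwise. In the second case $\phi$ is constant on the blocks of some $\sigma$ of rank exactly $s$. By \eqref{mass} applied to each such $H/\sigma$, these maps have total weight at most $r^{2\ell}d^{-\ell}$.
\end{proof}

\begin{lemma}[Closure]\label{lalg}
(a) $\F_k$ is spanned by the vectors $\hom(H,\cdot)$ for patterns of treewidth at most $k$. (b) $\bW\F_k\subseteq\F_k$, and $f_m\in\F_1$ for all $m\geq0$. (c) If a diagram has weights in $\F_1$ and $\cyc(H)<\ell_k$, then $t_H\in\F_k$.
\end{lemma}
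\begin{proof}
Gluing two graphs at one vertex gives the larger of their treewidths. The span in (a) is therefore closed under entrywise products. It contains the constants, by summing one-vertex patterns over the covariate values present. A subalgebra of $\R^n$ containing the constants consists of all vectors that are constant on the classes it fails to separate. This proves (a).

Multiplying by $\bA$ attaches a pendant edge to the root and moves the root to its other end, so $\bA\F_k\subseteq\F_k$. Degrees and covariates therefore lie in $\F_1$. As $\F_k$ is closed under entrywise functions and limits, (b) follows by iterating \eqref{mf}.

For (c), $t_H=0$ if $H$ has a loop. Otherwise, absorb the reciprocal degrees into the weights. Then $t_H$ is a count of the underlying simple graph with weights in $\F_1$. That graph has cycle rank below $\ell_k$, and so treewidth at most $k$. By (a), each weight is a combination of counts of rooted trees, and attaching these trees keeps the treewidth at most $k$.
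\end{proof}

Let $\hom(H,G)$ be the number of homomorphisms between unrooted graphs, ignoring directions and multiplicities of edges. It is zero if $H$ has a loop and $G$ is simple.

\begin{lemma}[Two Villages]\label{lcfi}
For each $k\geq1$ there are a connected simple graph $B$, regular of degree two or three with $\cyc(B)=\ell_k$, and two $\Delta$-regular simple graphs $G_0,G_1$ on $n_0$ vertices, with the following properties. For all $H$, $\hom(H,G_0)\geq\hom(H,G_1)$. The inequality is strict for $H=B$. It is an equality if $H$ has treewidth at most $k$ or has fewer vertices than $B$.
\end{lemma}
\begin{proof}
For $k=1$ let $B$ be the triangle. For $k\geq2$, start from a graph attaining $\ell_k$. Splitting a vertex into two adjacent vertices preserves the cycle rank and cannot lower the treewidth, so some minimizer has maximum degree three. Let $B$ be such a minimizer with the fewest vertices. Suppose it had a vertex of degree at most two. Delete that vertex, and link its neighbors if there are two and they are not yet linked. This raises neither the cycle rank nor the maximum degree. The treewidth remains above $k$, because a decomposition of width $k$ would extend to $B$ by one bag of size at most three. This contradicts minimality, so $B$ is cubic.

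Fix a vertex $v_0$ of $B$. The vertices of $G_\chi$ are the pairs $(v,S)$, where $S$ is a set of edges at $v$ with $\abs S\equiv\chi\ind\{v=v_0\}\pmod2$. Link $(v,S)$ and $(v',S')$ if $vv'$ is an edge of $B$ that lies in both or neither of $S,S'$. Both graphs have the same size and are regular, with $\Delta=2$ for the triangle and $\Delta=6$ for cubic $B$.

\citet[Theorem 3.13]{Roberson} proves that $\hom(H,G_0)\geq\hom(H,G_1)$, with strict inequality exactly when $H$ admits a \emph{weak oddomorphism} to $B$. We need only two immediate consequences of his definition: such a map is surjective on vertices, and the identity of $B$ is one. \citet[Theorem 4.2 and Lemma 4.4]{Neuen} proves that equality holds for all $H$ of treewidth at most $k$ whenever $B$ is connected with treewidth above $k$.
\end{proof}

\section{Proofs of Main Results}\label{sproofs}

\begin{proof}[Proof of Proposition \ref{pani}]
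Run simultaneous best responses from zero, with a set $S$ held at zero. We claim that, for all $S$ and $j$, the probability that $j$ first adopts in round $t+1$ is at most $\rho^t$. This is trivial for $t=0$ or $j\in S$. Otherwise, until $j$ adopts, the dynamics agree with those in which $S\cup\{j\}$ is held at zero. Let $\tilde x_j^{(t)}$ be the share of $j$'s neighbors that have adopted after $t$ rounds of the latter. It is independent of $\nu_j$, so the probability equals
\[
\E\big[F_j(\tilde x_j^{(t)})-F_j(\tilde x_j^{(t-1)})\big]\leq\rho\,\E\big[\tilde x_j^{(t)}-\tilde x_j^{(t-1)}\big]\leq\rho^t
\]
by induction. The action of $i$ after $s$ rounds is the same in the full and restricted games. In each game it changes later with probability at most $\rho^s/(1-\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{texp}]
Fix $i$ and $\ell$. Taylor's theorem gives
\begin{equation}
F_j(x_j)=\sum_{m=0}^{2\ell-1}f_m(j)u_j^m+O(u_j^{2\ell}). \label{taylor}
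\end{equation}

\textbf{Step 1 (states).} A \emph{state} is a diagram whose vertices are each marked \emph{frozen} or \emph{open}, with $n_v\geq0$ \emph{tokens} on each frozen vertex $v$. Its \emph{value} is
\[
\sum_{\substack{\phi\text{ injective}\\ \phi(o)=i}}w(\phi)\prod_vc_v(\phi(v))\;\E\Big[\prod_{v\text{ frozen}}Z_{\phi(v)}u_{\phi(v)}^{n_v}\prod_{v\text{ open}}\xi_{\phi(v)}\Big].
\]
By Lemma \ref{lcm}(a), we may drop the factors $Z$ and replace $\E$ by $\E^S$, where $S$ is the image of the frozen vertices. The \emph{charge} of a state is its number of tokens plus its number of open vertices.

By \eqref{id1}, \eqref{taylor}, and Lemmas \ref{lcm} and \ref{lconc},
\[
p_i-\pi_i=\sum_{m=1}^{2\ell-1}f_m(i)\E[Z_iu_i^m]+O(d^{-\ell}).
\]
The $m$th term is the value of an \emph{initial state}, which is a frozen root with weight $f_m$ and $m$ tokens.

\textbf{Step 2 (moves).} Call a state \emph{active} if it has a token, its cycle rank is below $\ell$, and its charge is below $3\ell$. In an active state, take the most recently created token, say on $v$, and write its factor as
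\[
u_{\phi(v)}=\sum_jW_{\phi(v)j}(D_j-\pi_j).
\]
Apply \eqref{id1} if $j$ is outside the image of $\phi$, \eqref{id2} if $j$ is the image of a frozen vertex, and \eqref{id3} if it is the image of an open vertex. Then apply \eqref{taylor}. Apart from Taylor remainders, this writes the value as a sum of values of new states, one for each move in the table. Every move deletes the token, adds an edge $v\to v'$, and multiplies $c_{v'}$ by the factor shown. A new vertex starts with weight one.

\begin{center}
\small
\begin{tabular}{cllcc}
\toprule
Move & $v'$ before & $v'$ after & Factor & Change in charge\\
\midrule
1 & new & frozen, $m$ tokens, $1\leq m<2\ell$ & $f_m$ & $m-1$\\
2 & new & open & $1-\pi$ & $0$\\
3 & frozen & frozen & $-\pi$ & $-1$\\
4 & open & open & $1-\pi$ & $-1$\\
5 & open & frozen, $m$ tokens, $0\leq m<2\ell$ & $f_m$ & $m-2$\\
\bottomrule
\end{tabular}
\end{center}

Moves 3--5 raise the cycle rank by one, and we call them \emph{closing}. Moves 1 and 2 leave it unchanged. A \emph{history} is an initial state followed by a sequence of moves, each applied to an active state. After $e$ moves there are $e$ edges and at most $e+1$ vertices.

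Every state reached has cycle rank at most $\ell$ and charge below $5\ell$. A history therefore has at most $\ell$ closing moves. Only these lower the charge, by at most two each, and only these lower the number of open vertices, by at most one each. It follows that a history has at most $7\ell$ moves of type 1 with $m\geq2$ and at most $6\ell$ moves of type 2. Every other move is of type 1 with $m=1$ and has factor $f_1\leq\rho$. Each move has at most $C(e+1)$ options. Consequently,
\begin{equation}
\begin{gathered}
\text{at most $C(e+1)^C$ histories have $e$ moves,}\\
\text{and each of them has }\textstyle\prod_v\norm{c_v}_\infty\leq C\rho^e.
\end{gathered} \label{count}
\end{equation}
The constants in the first line depend only on $\ell$.

Call a quantity attached to each history \emph{negligible} if it is at most $C(e+1)^C\rho^ed^{-\ell}$ in absolute value. By \eqref{count}, negligible quantities sum to $O(d^{-\ell})$ over all histories. The Taylor remainders are negligible. Indeed, after the change of measure each contains a factor $u_j^{2\ell}$, to which Lemma \ref{lconc} applies with $\abs S\leq e+2$. The other random factors have a bounded product, and $\sum_\phi w(\phi)\leq1$. For the same reasons any state has value at most $C\rho^e$ in absolute value, so the total value of the states still active after $e$ moves tends to zero as $e\to\infty$. Thus $p_i-\pi_i$ equals, up to $O(d^{-\ell})$, the sum of the values of all histories that end in an inactive state.

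\textbf{Step 3 (inactive states).} There are four cases.

(i) The cycle rank is $\ell$. The value is negligible by \eqref{mass}.

(ii) The cycle rank is below $\ell$ and the charge is at least $3\ell$. Open vertices have no outgoing edges. Fewer than $\ell$ of them have more than one incoming edge, since a second edge requires move 4. Call the other open vertices \emph{leaves}. If there are $b$ leaves and $t$ tokens, then $b+t\geq2\ell$. Fix $\phi$ on all vertices but the leaves, with image $I\supseteq S$. The sum over the positions of the leaves is
\[
\sum_{j_1,\dots,j_b\notin I\text{ distinct}}\ \prod_{a=1}^bz^a_{j_a}\xi_{j_a},\qquad\text{where }0\leq z_j^a\leq1/d\text{ and }\sum_jz_j^a\leq1.
\]
By \eqref{mobius}, this is a bounded combination of products, over the blocks $Q$ of a partition of $\{1,\dots,b\}$, of the sums $\sum_{j\notin I}\xi_j^{\abs Q}\prod_{a\in Q}z_j^a$. For $\abs Q\geq2$ such a sum is at most $Cd^{1-\abs Q}\leq Cd^{-\abs Q/2}$ in absolute value. For $\abs Q=1$ each of its norms $\norm\cdot_{S,m}$ is $O(d^{-1/2})$ by Lemma \ref{lcm}(c). Lemma \ref{lconc} controls the tokens. H\"older's inequality then bounds the expectation by $C(e+1)^Cd^{-(b+t)/2}$. Summing over the rest of $\phi$ with \eqref{mass} shows that the value is negligible.

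(iii) There is no token but there is an open vertex. The value is zero by Lemma \ref{lcm}(b).

(iv) The cycle rank is below $\ell$ and the charge is zero. We call such a history \emph{complete}. Its value is $t_H^{\rm inj}(i)$, where $H$ is its diagram. The initial charge was positive, so $\cyc(H)\geq1$.

\textbf{Step 4.} Apply Lemma \ref{linj} to each complete history. The errors are negligible, so
\begin{equation}
p_i=\pi_i+\sum_{\text{complete histories}}\ \sum_{\sigma\colon\cyc(H/\sigma)<\ell}\mob(\sigma)\,t_{H/\sigma}(i)+O(d^{-\ell}). \label{series}
\end{equation}
This is \eqref{exp}, once the signs from move 3 are absorbed into the integers. Each history contributes at most $C(e+1)^C$ partitions, so \eqref{count} gives absolute convergence. The moves depend only on $\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pone}]
Take $\ell=2$ in \eqref{series}. Only the partition into singletons appears. A complete history has exactly one closing move. That move is the last, and the charge before it is one or two. Note that $\bm K=\sum_{s\geq0}\bW(\bm\Phi\bW)^s$.

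If the charge is one, the history builds a directed path with all weights $f_1$ and then returns to one of its vertices by move 3. Let $j$ be the image of that vertex. Summing over the length of the cycle gives $-f_1(j)\pi_jK_{jj}$.

If the charge is two, a path with weights $f_1$ leads to a vertex with weight $f_2$ and two tokens. Let $j$ be its image. The first token travels along a path and creates an open vertex. The second travels along another path and freezes that vertex by move 5 with $m=0$. Each ordered pair of path lengths arises once, and summing over them gives $f_2(j)\sum_hK_{jh}^2\pi_h(1-\pi_h)$.

In both cases, summing over the path from the root to $j$ applies $\sum_{s\geq0}(\bm\Phi\bW)^s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}(a)]
Let $\ell=\ell_k$, and call a vector \emph{close} if it lies within $Cd^{-\ell}$ of $\F_k$ in the maximum norm. By Theorem \ref{texp} and Lemma \ref{lalg}, $p$ is close. This also settles Example \ref{eplac}, where $\mu_0=\mu_1=p$.

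For Example \ref{elim}, let $u^{(s)}=\bW^s(\bD-\bm\pi)$. By \eqref{rf} and Lemma \ref{lalg}(b), $\mu_t(i)$ is the $i$th entry of a vector in $\F_1$ plus $\kappa\sum_{s\geq1}\lambda^{s-1}\E[u_i^{(s)}\mid D_i=t]$. The vector $\E[u^{(s)}]=\bW^s(p-\bm\pi)$ is close uniformly in $s$, and $p$ is close with entries in $[c,1-c]$. It therefore suffices to show that $(\E[(1-D_i)u_i^{(s)}])_i$ is close uniformly in $s$. Since $1-D_i=Z_i(1-F_i(x_i))$,
\[
\E[(1-D_i)u_i^{(s)}]=(1-\pi_i)\E[Z_iu_i^{(s)}]-\sum_{m=1}^{2\ell-1}f_m(i)\E[Z_iu_i^mu_i^{(s)}]+O(d^{-\ell}).
\]
Treat these terms as initial states in which $u_i^{(s)}$ is one more token, to be expanded first. The first edge then carries $\bW^s$ in place of $\bW$. Steps 2--4 above use only that the matrix on an edge is nonnegative with unit row sums and entries at most $1/d$, which is true of $\bW^s$. We obtain a series like \eqref{series} with constants that do not depend on $s$. In each count, replace the first edge by a directed path of $s$ ordinary edges whose interior vertices have weight one. This changes neither the count nor the cycle rank, so Lemma \ref{lalg}(c) applies.
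\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}(b)]
Let $\ell=\ell_k$, take $B,G_0,G_1$ from Lemma \ref{lcfi}, and let $r=\abs{V(B)}$. Form $G_\chi[M]$ by replacing each vertex of $G_\chi$ with $M$ copies and each edge with a complete bipartite graph. This graph is $\Delta M$-regular, and $\hom(H,G_\chi[M])=M^{\abs{V(H)}}\hom(H,G_\chi)$. Set all covariates to zero. Then $\pi$ and the $f_m$ are scalars that do not depend on the graph, with $\pi=F(\alpha+\beta\pi)$.

\textbf{Step 1 (the leading coefficient).} If a diagram $H$ has $e$ edges and the product of its weights is $c_H$, the average of $t_H$ over $G_\chi[M]$ is
\[
c_HM^{-\cyc(H)}\frac{\hom(H,G_\chi)}{n_0\Delta^e}.
\]
The fraction lies in $[0,1]$. Let $\bar p_\chi$ be the average of $p$ over $G_\chi[M]$, and apply \eqref{series} at order $\ell+1$. Diagrams of cycle rank below $\ell$ have treewidth at most $k$ and contribute equally to $\bar p_0$ and $\bar p_1$. Hence
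\begin{equation}
\bar p_0-\bar p_1=\Gamma(\alpha)M^{-\ell}+O(M^{-\ell-1}), \label{gap}
\end{equation}
where
\[
\Gamma(\alpha)=\sum_{\text{complete histories}}\ \sum_{\sigma\colon\cyc(H/\sigma)=\ell}\mob(\sigma)\,c_H\,\frac{\hom(H/\sigma,G_0)-\hom(H/\sigma,G_1)}{n_0\Delta^e}.
\]
Since $F$ is analytic and $f_1<1$, the implicit function theorem extends $\pi$ and the $f_m$ holomorphically to a disc around any real $\alpha$. On a small enough disc they are bounded and $\abs{f_1}\leq(1+\rho)/2$. All but boundedly many factors of $c_H$ equal $f_1$, so by \eqref{count} the series converges uniformly there. Thus $\Gamma$ is real analytic on $\R$.

\textbf{Step 2 (no cancellation).} We show that $\Gamma(\alpha)>0$ for all sufficiently negative $\alpha$. As $\alpha\to-\infty$, we have $y\equiv\alpha+\beta\pi\to-\infty$ and $\pi=F(y)\to0$. The ratio $F^{(m)}(y)/F(y)$ tends to one for the logit and is asymptotic to $\abs y^m$ for the probit. With $\epsilon=1/(4r)$, we therefore eventually have
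\[
\pi^{1+\epsilon}\leq f_m\leq\pi^{1-\epsilon}\qquad\text{for }0\leq m\leq2\ell+1.
\]
Call the factors $f_m$ and $-\pi$ \emph{small}. In a complete history each vertex receives a small factor when it is frozen. A nonzero term of $\Gamma$ has $\abs{V(H)}\geq\abs{V(H/\sigma)}\geq r$ by Lemma \ref{lcfi}, so it has at least $r$ small factors.

A history with $e$ moves has at least $e+1-\ell$ vertices. The terms with more than $r$ small factors therefore sum in absolute value to at most
\[
\sum_{e\geq0}C(e+1)^C\pi^{(1-\epsilon)\max\{r+1,\,e+1-\ell\}}\leq C\pi^{(1-\epsilon)(r+1)},
\]
where the constants depend only on $k$.

A nonzero term with exactly $r$ small factors has $\abs{V(H)}=r$, has $\sigma$ equal to the partition into singletons, and never uses move 3. Its weight is positive, so by Lemma \ref{lcfi} the term is positive.

At least one such term exists. Order the vertices of $B$ so that each one after the first has an earlier neighbor, and direct all edges forward. Start from the first vertex with one token per outgoing edge, and use each token to create its edge. When an edge into $v'$ is created and is not the last such edge, leave $v'$ open by move 2 or 4. When it is the last, freeze $v'$ with one token per outgoing edge by move 1 or 5. Move 1 is available when needed, because a vertex with a single incoming edge has an outgoing edge. Tokens cannot run out while some vertex of $B$ is unfrozen, since the earliest such vertex would already have received all its incoming edges. The process thus ends with diagram $B$ and charge zero. It has $\ell$ closing moves, so its charge never exceeds $2\ell$, and every state before the last is active at order $\ell+1$. This is a complete history, and $\hom(B,G_0)>\hom(B,G_1)$. Its term is at least $c\pi^{(1+\epsilon)r}$, with $c$ depending only on $k$.

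Since $(1+\epsilon)r<(1-\epsilon)(r+1)$, we conclude that $\Gamma(\alpha)>0$ for all sufficiently negative $\alpha$. By analyticity, the zeros of $\Gamma$ have no accumulation point. Fix any $\alpha$ that is not a zero.

\textbf{Step 3 (matching units).} Consider any network that contains $G_0[M]$ and $G_1[M]$, with no links between them or to other units. By Lemmas \ref{lalg}(a) and \ref{lcfi}, each vector in $\F_k$ has the same sum over these two graphs. Applying this to the indicators of the classes gives a bijection $i\mapsto i'$ from $G_0[M]$ to $G_1[M]$ that pairs $k$-equivalent units. Write $\nabla g(i)=g_i-g_{i'}$. By \eqref{gap}, the average of $\nabla p$ has absolute value at least $cM^{-\ell}$ for large $M$.

We claim that the average of $\abs{\nabla\mu_0}+\abs{\nabla\mu_1}$ is also at least $cM^{-\ell}$ for large $M$. This is immediate in Example \ref{eplac}. In Example \ref{elim}, let $R=\kappa\sum_{s\geq1}\lambda^{s-1}\bW^s\bD$ and $R_t(i)=\E[R_i\mid D_i=t]$. By \eqref{rf}, $\nabla\mu_t=\nabla R_t$, and so
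\[
\E[R_i]-\E[R_{i'}]=p_i\nabla\mu_1(i)+(1-p_i)\nabla\mu_0(i)+\nabla p(i)\big(R_1(i')-R_0(i')\big).
\]
On a regular graph $\bW$ is doubly stochastic, so the left side averages to $\kappa(\bar p_0-\bar p_1)/(1-\lambda)$. Part (a), applied to the union of the two graphs, gives $\nabla p=O(M^{-\ell})$. Overlap, the identity $u^{(s)}=\bW^{s-1}u$, and Lemma \ref{lconc} give $R_1-R_0=O(M^{-1/2})$. The last term is thus $O(M^{-\ell-1/2})$, and the claim follows.

\textbf{Step 4 (the network).} Let $M_0$ be large enough for Step 3, and set $M=\max\{d,M_0\}\leq M_0d$. Take as many disjoint copies of the pair $(G_0[M],G_1[M])$ as possible while leaving at least $d+1$ of the $n$ units, and link the remaining units in a clique. If $n\geq Cd$, the pairs contain at least half of the units. For any $h\in\F_k$,
\[
(g_i-h_i)^2+(g_{i'}-h_{i'})^2\geq(\nabla g(i))^2/2.
\]
Summing over matched units and using Step 3 with Jensen's inequality gives both bounds.
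\end{proof}

\begin{proof}[Proof of Theorem \ref{tinf}]
Let $\bar p_Q$ and $\cov_Q$ denote the mean of $p$ and the covariance across the units of a class $Q$. From the definitions,
\begin{equation}
\tau_k-\tau=\sum_Q\frac{\abs Q}n\left(\frac{\cov_Q(p,\mu_1)}{\bar p_Q}+\frac{\cov_Q(p,\mu_0)}{1-\bar p_Q}\right). \label{bias}
\end{equation}

(a) By Theorem \ref{tmain}(a), each covariance is $O(d^{-2\ell_k})$. The vectors in that theorem have mean squared errors $O(d^{-2\ell_k})$, whose product is $o(n^{-1})$ under the stated condition.

(b) Along a subsequence, $d=O(n^{1/(4\ell_k)})$. Theorem \ref{tmain}(b) applies for large $n$ in this subsequence. For at least one $t$, the product of the mean squared errors is then at least $cd^{-4\ell_k}$ for every realization of the data, and this is not $o(n^{-1})$.

(c) Here $\mu_0=\mu_1=p$, so \eqref{bias} gives $\tau_k\geq4e_k(p)^2\geq cd^{-2\ell_k}$. For any set $T$ of units, \eqref{id1} and Lemmas \ref{lcm}(c) and \ref{lconc} give
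\[
\Big\|\sum_{j\in T}(D_j-\pi)\Big\|_{\emptyset,2}\leq C\big(\abs T^{1/2}+\abs Td^{-1/2}\big).
\]
Each component of the network has $O(d)$ units. Sums of $D_j$ or of $Y_j$ over a subset of a component therefore have variance $O(d)$. So do sums of $D_jY_j=Y_j(D_j-\pi)+\pi Y_j$, by conditioning on $\bm Y$, which is independent of $\bD$. There are $O(n/d)$ independent components, so all three sums over any class have variance $O(n)$.

All copies of a given vertex of $G_0$ or $G_1$ are $k$-equivalent. Hence at most $2n_0$ classes meet the pairs, and each has at least $cn$ units. By overlap, the treated and untreated means in these classes are within $O_p(n^{-1/2})$ of their population counterparts. The only other possible class is the clique, which contributes $O(d/n)$ to $\hat\tau_k-\tau_k$. This proves the expansion of $\hat\tau_k$, and the remaining claims follow.
\end{proof}

\end{document}
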